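# Convex and concave relaxations of implicit functions at singular points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex and concave relaxations are constructed for the solutions of a real-analytic parametric system whose Jacobian may be singular and whose branches may meet or end. For any prescribed $r\ge2$, the relaxed set on a parameter interval of width $w$ lies between the convex hull of the solutions and the convex hull of the points with residual $O(w^r)$. If each parameter value has finitely many solutions, a bounded number of polynomial models of fixed degree suffices. If it has exactly one, the convex and concave envelopes are approached with any prescribed order. For $r=2$, with the corank, the model degree and the number of inequality constraints fixed, each model is built and optimized with one nonsingular solve and polynomially many exact operations, after a preprocessing step that can be exponential. With finitely many solutions and corank at most one, the second-order relaxations are semidefinite programs of bounded size. Such programs cannot guarantee a higher order, and they cannot guarantee second order at corank two. Node bounds follow for a branch-and-bound algorithm that branches only on the parameters and returns $\epsilon$-feasible, $\epsilon$-optimal points.

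**Keywords:** global optimization; implicit functions; convergence order; bifurcation; semidefinite programming

**AMS Subject Classifications:** 65H10; 90C22; 90C26

## 1. Introduction

Design and estimation problems with an embedded model lead to nonlinear programs

$$
\min_{(z,p)\in X\times P^0} f(z,p)\quad\text{s.t.}\quad g(z,p)\le0,\quad h(z,p)=0, \tag{1}
$$

where $X\subset\mathbb R^{n_x}$ and $P^0\subset\mathbb R^{n_p}$ are compact intervals (boxes), $g$ has $n_g$ components and $h$ has $n_x$ components. The states $z$ often far outnumber the parameters $p$. It is then attractive to regard $z$ as an implicit function $x(p)$ and to apply branch-and-bound (B&B) to $p$ alone. This requires convex and concave relaxations of $x$ that become accurate quickly as the parameter interval shrinks.

Stuber, Scott and Barton [19, Theorem 3.25] obtain such relaxations by relaxing a mean-value form of $h$. They assume a unique solution in $X$ and a preconditioned interval Jacobian whose diagonal excludes zero. Their theorem guarantees validity, but not an improvement on $X$. Their convergence result for B&B [19, Theorem 4.9] treats one branch at a time and has no rate. A bifurcation point is left unresolved by their enclosure procedure [19, Example A.1].

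Later work has weakened these hypotheses. Wechsung et al. [21] propagate McCormick relaxations backwards through the equations. Cao and Khan [5] define relaxations by convex programs built from arbitrary relaxations of $h$. They need neither existence nor uniqueness on the whole interval, and they study convergence under further hypotheses. Subgradients of their relaxations are given in [18]. Taylor and Chebyshev models provide high-order enclosures of nonsingular branches [6,16]. The closest work to the present paper is [5], because those relaxations remain valid at singular points. They do not remain accurate there. In Example 5.1 they are no better than first order in the residual, even when given the exact range of $x$ and the exact envelopes of $h$.

This paper shows that a singular Jacobian need not lower the order. Let $S_\eta(P)$ be the set of points of $X\times P$ that violate the constraints by at most $\eta$. For analytic data and any integer $r\ge2$, convex sets $K(P)$ are constructed with

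$$
\operatorname{conv}S_0(P)\ \subset\ K(P)\ \subset\ \operatorname{conv}S_{Cw(P)^r}(P), \tag{2}
$$

where $w(P)$ is the width of $P$. Measuring order through constraint violation follows Kannan and Barton [14]. Neither existence, uniqueness nor nonsingularity is assumed. The smoothness requirement is stronger than that of [19].

The main result, Theorem 3.8, also bounds the cost. If each $p$ has finitely many solutions, $K(P)$ is the hull of a bounded number of cells of fixed degree. For $r=2$ and fixed corank, degree and $n_g$, a cell costs one nonsingular solve and work polynomial in the size of the system, including both $n_x$ and $n_p$. This count excludes a preprocessing step, which can be exponential. For a unique solution, the envelopes of $x$ are approached with any prescribed order (Corollary 3.9).

Corank one covers simple turning points, cusps and pitchforks. In that case, with finitely many solutions, the second-order sets have semidefinite representations of bounded size. Theorem 3.11 shows that neither the order nor the corank in this statement can be increased.

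The tools are known ones: Lyapunov–Schmidt reduction [8] (see [11] for explicit domains of validity), maximal minors [9], Taylor models [16], enumeration of sign patterns as in low-rank quadratic optimization [1], and moment descriptions of rational curves [12]. They are combined here through a model that has high degree in the few singular directions but, for $r=2$, is affine in all the parameters.

Section 2 collects definitions and background. Section 3 constructs the relaxations and establishes the limits of semidefinite representations. Section 4 treats global optimization, and Section 5 gives two examples.

## 2. Background

### 2.1 *Solution sets and order of convergence*

All norms are maximum norms, or the operator norms they induce, unless indicated otherwise. The width $w(P)$ is the length of a longest edge of $P$, and only intervals $P\subset P^0$ of positive width are considered. The *violation* of $y=(z,p)$ is

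$$
\nu(y)=\max\{\|h(y)\|,g_1(y),\dots,g_{n_g}(y)\}.
$$

Put $S_\eta(P)=\{y\in X\times P:\nu(y)\le\eta\}$ and $S(P)=S_0(P)$. Points of $S(P^0)$ are called *solutions*. The following is assumed throughout.

**Assumption 2.1**

1. $X$ and $P^0$ have nonempty interiors. The functions $f,g,h$ are factorable, with intrinsic functions that are real analytic near the arguments occurring on $X\times P^0$.
2. $S(P^0)\subset\operatorname{int}X\times P^0$.
3. An integer $0\le\kappa\le n_x$ is given such that $\operatorname{rank}\partial_zh\ge n_x-\kappa$ on $S(P^0)$.

Condition 2 can always be arranged by enlarging $X$ slightly and appending the old bounds to $g$. Condition 3 always holds with $\kappa=n_x$. The nonsingular case is $\kappa=0$.

**Definition 2.2 (Order)** *A family of convex sets $K(P)$ has* order $\tau>0$ *if, for some $C$ and all $P$ of sufficiently small width,*

$$\operatorname{conv}S(P)\subset K(P)\subset\operatorname{conv}S_{Cw(P)^\tau}(P).$$

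A compact convex set $K(P)\supset S(P)$ defines

$$
x_i^c(p)=\min\{z_i:(z,p)\in K(P)\},\qquad x_i^C(p)=\max\{z_i:(z,p)\in K(P)\}, \tag{3}
$$

with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. These functions are convex and concave, respectively, and $x^c(p)\le z\le x^C(p)$ for all $(z,p)\in S(P)$. Thus they relax all solution branches at once.

### 2.2 *Separation of approximate solutions*

**Definition 2.3 (Separation)** *Let $N\ge1$ and $0<\theta\le1$. The system is* $(N,\theta)$-separated *if there is $C_0$ with the following property. For all $p\in P^0$ and $\eta\ge0$, among any $N+1$ points $z\in X$ with $\nu(z,p)\le\eta$, two are at distance at most $C_0\eta^\theta$.*

The *multiplicity* of a solution $(z^*,p^*)$ is the multiplicity of $z^*$ as a complex zero of $h(\cdot,p^*)$. It is one at a nonsingular solution, two at a simple turning point, and three at a cusp or pitchfork.

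**Lemma 2.4** *Suppose each $p\in P^0$ has finitely many solutions. Then their number has a common bound $N\ge1$, and for any such bound:*

(a) *the system is $(N,\theta)$-separated for some $\theta$;*

(b) *if all multiplicities are at most $m$, it is $(Nm,1/m)$-separated.*

*Proof* The fibres of a compact subanalytic set have a bounded number of connected components [3], which gives $N$.

(a) On $X^{N+1}\times P^0$ put $F=\min_{i<j}\|z^i-z^j\|$ and $G=\max_j\nu(z^j,p)$. These functions are continuous and subanalytic on a compact set, and $G=0$ implies $F=0$. Under these conditions the Łojasiewicz inequality [3, Theorem 6.4] gives $F\le C_0G^\theta$ for some $C_0$ and $\theta\in(0,1]$.

(b) Let $(z^*,p^*)$ have multiplicity $\mu\le m$. Near this point, the complex map $(z,p)\mapsto(h(z,p),p)$ is a branched covering of degree $\mu$ [10, Chapter 5]. That is, for $(b,p)$ near $(0,p^*)$, the equation $h(z,p)=b$ has $\mu$ roots $z^j(b,p)$ near $z^*$, counted with multiplicity, and their symmetric polynomials are holomorphic in $(b,p)$. Hence

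$$\Phi(a,z,b,p)=\prod_{j=1}^{\mu}a^{\mathrm T}\big(z-z^j(b,p)\big)$$

is holomorphic, and it vanishes when $b=h(z,p)$. Therefore $|\Phi(a,z,0,p)|\le C_1\|h(z,p)\|$ for $\|a\|\le1$ and $(z,p)$ near $(z^*,p^*)$.

The function $\max_{\|a\|\le1}\prod_j|a^{\mathrm T}u^j|$ is continuous and positive on $\mu$-tuples of unit vectors $u^j$, so it has a positive minimum. It follows that

$$\prod_j\|z-z^j(0,p)\|\le C_2\|h(z,p)\|.$$

Fix $p^*\in P^0$. By compactness, for $p$ near $p^*$ and small $\eta$, every $z$ with $\nu(z,p)\le\eta$ is near one of the at most $N$ solutions at $p^*$. All such $z$ therefore lie in $Nm$ complex balls of radius $C_3\eta^{1/m}$. Among $Nm+1$ of them, two lie in the same ball. Finitely many of these neighbourhoods cover $P^0$. For $\eta$ bounded away from zero, the claim holds because $X$ is bounded. ∎

### 2.3 *Polynomial systems and semidefinite representations*

Arithmetic is exact. An *operation* is an arithmetic operation, a comparison, an evaluation of an intrinsic function or one of its derivatives, or the extraction of a real root of a univariate polynomial of bounded degree. The size $\ell$ of the system is the total number of variables, factors and outputs in $(f,g,h)$.

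**Theorem 2.5 ([2, Chapters 13 and 14])** *Let $s$ polynomials of fixed degree in a fixed number of variables be given. A number of operations polynomial in $s$ suffices to list the sign vectors that they attain. It also suffices to decide whether a compact set defined by weak inequalities in these polynomials is empty and, if it is not, to find a minimizer of one of them on that set.*

A *semidefinite representation of size $s$* expresses a set as $\pi(\{\xi:A(\xi)\succeq0\})$, where $\pi$ is affine and $A$ is an affine map into the symmetric $s\times s$ matrices. Representability is preserved by affine images, conic hulls and dual cones; see [17].

**Theorem 2.6**

(a) ([17]) *For every semialgebraic set $B$ of dimension at least two, there is a polynomial map $\psi$ such that the closed convex hull of $\psi(B)$ has no semidefinite representation.*

(b) ([4]) *The cone of copositive $5\times5$ matrices has no semidefinite representation.*

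## 3. Relaxation of implicit functions

Fix integers $2\le r\le d$, the *order* and the *degree*, and put $\alpha=r/(d+1)<1$. Let $L\ge1$ bound the derivatives of $f,g,h$ of orders $1,\dots,d+1$ on $X\times P^0$, as multilinear maps. In particular, $\nu$ is $L$-Lipschitz.

### 3.1 *Elimination of the nonsingular states*

At a point $y^0=(z^0,p^0)$, select a minor of $\partial_zh(y^0)$ of order $n_x-\kappa$ with the largest absolute value. Write $z=(v,t)$ and $h=(h^{(1)},h^{(2)})$, where $v$ and $h^{(1)}$ correspond to its columns and rows. Thus $t\in\mathbb R^\kappa$.

**Lemma 3.1** *There are $\eta_0,\rho_0>0$ and $L_1\ge1$ such that, for every $y^0\in S_{\eta_0}(P^0)$, an analytic map $\zeta(t,p)=(v(t,p),t)$ with the following properties exists on*

$$U=\{(t,p):\|t-t^0\|\le\rho_0,\ \|p-p^0\|\le\rho_0,\ p\in P^0\}.$$

(a) *$h^{(1)}(\zeta(t,p),p)=0$, and the cube of radius $\rho_0$ about $\zeta(t,p)$ lies in $X$.*

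(b) *If $z=(v,t)$, $(t,p)\in U$, $\|z-z^0\|\le\rho_0$ and $h^{(1)}(z,p)=0$, then $z=\zeta(t,p)$.*

(c) *The derivatives of orders $1,\dots,d+1$ of*

$$F(t,p)=\big(\zeta,\ h^{(2)}(\zeta,p),\ g(\zeta,p),\ f(\zeta,p)\big)$$

*are bounded by $L_1$.*

(d) $\|\zeta(t,p)-\zeta(t',p')\|\le(\kappa+1)\|t-t'\|+L_1\|p-p'\|$.

*Proof* By compactness and Assumption 2.1, there are $\eta_1,R_1,\beta>0$ such that two statements hold at every $y^0\in S_{\eta_1}(P^0)$. The cube of radius $2R_1$ about $z^0$ lies in $X$, and the selected submatrix has an inverse $Y$ with $\|Y\|\le\beta$.

Put $R=\min\{R_1,1/(2\beta L)\}$. Choose $\eta_0\le\eta_1$ and $\rho_0\le R$ with $\beta(\eta_0+L\rho_0)\le R/2$. For $(t,p)\in U$ and $\|v-v^0\|\le R$,

$$\|I-Y\partial_vh^{(1)}(v,t,p)\|\le\tfrac12,\qquad\|Yh^{(1)}(v^0,t,p)\|\le R/2.$$

So $v\mapsto v-Yh^{(1)}(v,t,p)$ is a contraction of this cube into itself. Its unique fixed point gives (a) and (b), and it is analytic by the implicit function theorem. Since $\|(\partial_vh^{(1)})^{-1}\|\le2\beta$, implicit differentiation gives (c) with $L_1$ independent of $y^0$.

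By Cramer's rule and maximality of the minor, the entries of $Y\partial_th^{(1)}(y^0)$ have absolute value at most one. Its norm is therefore at most $\kappa$. Also, $\|v(t,p)-v^0\|\le2\beta(\eta_0+L\rho_0)$. Hence $\partial_tv=-(\partial_vh^{(1)})^{-1}\partial_th^{(1)}$ has norm at most $\kappa+O(\eta_0+\rho_0)$, uniformly in $y^0$. Decreasing $\eta_0$ and $\rho_0$ gives (d). ∎

*Remark 1* The constants can be certified in finite time. Subdivide $X\times P^0$ until each box either has $\nu>0$ by interval evaluation, or lies in $\operatorname{int}X\times P^0$ and has a minor of order $n_x-\kappa$ whose enclosure excludes zero. This terminates by compactness, even at bifurcation points, and yields $\eta_1$, $R_1$ and $\beta$. The remaining constants follow from the proof.

### 3.2 *Centres and cells*

Put $C=2(1+L)L_1$. Since $\alpha<1$ and $r\ge2$, there is $w_0\in(0,1]$ such that, for $0<w\le w_0$,

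$$
(L+1)w\le\eta_0,\qquad16L_1w\le w^\alpha\le\rho_0,\qquad Cw^r\le w/2. \tag{4}
$$

Let $P$ have midpoint $\bar p$ and width $w\le w_0$, and put

$$\rho=w^\alpha,\qquad\delta=L_1w^r.$$

**Definition 3.2 (Centres)** *A finite set $\Omega\subset X$ is a* set of centres *for $P$ if*

1. *$\nu(z^0,\bar p)\le(L+1)w$ for every $z^0\in\Omega$;*
2. *for every $(z,p)\in S(P)$, some $z^0\in\Omega$ satisfies $\|z-z^0\|\le\rho$;*
3. *distinct points of $\Omega$ are more than $\rho/2$ apart.*

By (4), Lemma 3.1 applies at $(z^0,\bar p)$ for every centre $z^0$. Its domain $U$ contains $T\times P$, where $T=\{t:\|t-t^0\|\le\rho\}$.

**Definition 3.3 (Cell)** *For a centre $z^0$, take the Taylor polynomial of $F$ of total degree $d$ at $(t^0,\bar p)$, and delete all terms of degree at least $r$ in $p-\bar p$. Denote the result by $\hat F=(\hat\zeta,\hat h,\hat g,\hat f)$, and put*

$$M=\{(t,p)\in T\times P:\ \|\hat h(t,p)\|\le\delta,\ \ \hat g_k(t,p)\le\delta\ \text{ for all }k\}.$$

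*The* cell *of $z^0$ is the compact set*

$$Z=\{(z,p):\ \|z-\hat\zeta(t,p)\|\le\delta\ \text{ for some }t\text{ with }(t,p)\in M\}.$$

For $\kappa=0$ and $r=2$, the map $\hat\zeta$ is an affine reference function like the one used in [19]. For $\kappa>0$ and $r=2$, it is a polynomial family of affine functions, indexed by $t$.

**Lemma 3.4** *On $T\times P$, $\|F-\hat F\|\le\delta$. Every $(z,p)\in S(P)$ with $\|z-z^0\|\le\rho$ satisfies $z=\zeta(t,p)$, $(t,p)\in M$ and $(z,p)\in Z$. Moreover, $Z\subset S_{Cw^r}(P)$.*

*Proof* Since $w\le\rho\le1$, the Taylor remainder is at most $L_1\rho^{d+1}/(d+1)!\le\delta/6$. The deleted terms contribute at most

$$L_1\sum_{i\ge0}\sum_{j\ge r}\frac{\rho^i(w/2)^j}{i!\,j!}\le\delta\,\mathrm e\,\big(\mathrm e^{1/2}-\tfrac32\big)<\frac\delta2.$$

This proves the first claim. The second follows from it and Lemma 3.1(b).

Let $(z,p)\in Z$, with $t$ as in Definition 3.3. Then $\|z-\zeta(t,p)\|\le2\delta\le\rho_0$, so $z\in X$. At $(\zeta(t,p),p)$ we have $h^{(1)}=0$, $\|h^{(2)}\|\le2\delta$ and $g_k\le2\delta$. Hence $\nu(z,p)\le2\delta+2L\delta=Cw^r$. ∎

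The next lemma shows that, once centres are known for an interval, no further search of $X$ is needed on its descendants.

**Lemma 3.5** *Every $P$ with $w\le w_0$ has a set of centres. Let $P'\subset P$ have width $w'\ge w/2$. A set of centres for $P'$ can be obtained from the cells of $P$ by solving $(16(\kappa+1))^\kappa$ feasibility problems per cell, each over a set $M\cap(T'\times P')$ with $T'$ a cube, and comparing pairwise distances.*

*Proof* It suffices to find a finite set that satisfies condition 1 of Definition 3.2, and satisfies condition 2 with half the radius. A maximal subset satisfying condition 3, chosen greedily, is then a set of centres.

For $P$, take a finite grid within distance $w$ of every point of $X$, and keep the grid points with $\nu(z,\bar p)\le Lw$. The state of every solution in $S(P)$ is within $w\le\rho/2$ of a point that is kept.

For $P'$, let $\bar p'$ be its midpoint and put $\rho'=(w')^\alpha\ge\rho/2$. Divide each $T$ into cubes $T'$ of side $\rho/(8(\kappa+1))$. Whenever $M\cap(T'\times P')$ is nonempty, choose a point $(t',p')$ in it and record $z'=\hat\zeta(t',p')$. By Lemma 3.4 and (4), $z'\in X$ and

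$$\nu(z',\bar p')\le Cw^r+Lw'\le(L+1)w'.$$

Now let $(z,p)\in S(P')$. For some cell and some $T'$, we have $z=\zeta(t,p)$ with $(t,p)\in M\cap(T'\times P')$. By Lemma 3.1(d), the point recorded for this cube satisfies

$$\|z-z'\|\le\rho/8+L_1w+\delta\le\rho/4\le\rho'/2.\qquad∎$$

### 3.3 *Computation with second-order cells*

In this subsection $r=2$. With $q=2\kappa+n_g$, the set $M$ has the form

$$
M=\{(t,p):t\in T,\ p\in Q(t)\},\qquad Q(t)=\{p\in P:a(t)+B(t)p\le0\}, \tag{5}
$$

where $a$ and $B$ have $q$ rows and polynomial entries of degree at most $d$. Although $M$ is nonconvex and $P$ can have exponentially many faces, few of these faces need to be examined.

**Lemma 3.6** *Fix $\kappa$, $q$ and $d$, and let $c_0(t)$ and $c(t)$ have degree at most $d$. With a number of operations polynomial in $n_p$, one can minimize $c_0(t)+c(t)^{\mathrm T}p$ over a set of the form (5), or show that the set is empty.*

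*Proof* A polynomially long list of faces of $P$ is constructed first. Let $I$ be a set of rows of $B$ and $J$ a set of columns, with $|I|=|J|$. There are $\binom{n_p+q}{q}$ such pairs. Put $\Delta(t)=\det B_{IJ}(t)$, with $\Delta=1$ for the empty pair.

Where $\Delta(t)\ne0$, define a vector $u^j(t)\in\mathbb R^{n_p}$ for each $j\notin J$. It has entry $1$ in position $j$, entries $-B_{IJ}^{-1}B_{Ij}$ in the positions $J$, and zeros elsewhere. Let $s_j(t)$ be the sign of the first nonzero entry of

$$(c^{\mathrm T}u^j,\ u^j_1,\dots,u^j_{n_p}).$$

Associate with $(I,J,t)$ the face of $P$ on which each $p_j$, $j\notin J$, is at its lower bound if $s_j>0$ and at its upper bound if $s_j<0$. This face has dimension at most $q$.

For fixed $(I,J)$, the face is determined by the signs of $\Delta$, $\Delta c^{\mathrm T}u^j$ and $\Delta u^j_i$, for $i\in J$ and $j\notin J$. These are at most $1+n_p(q+1)$ polynomials of degree at most $(q+1)d$ in $\kappa$ variables. Theorem 2.5 therefore lists all faces that occur.

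It remains to show that, if $M\ne\emptyset$, a listed face contains the $p$-component of a minimizer. Let $t^*$ be the $t$-component of a minimizer, and evaluate all data at $t^*$. Let $p^*$ minimize $(c^{\mathrm T}p,p_1,\dots,p_{n_p})$ lexicographically over $Q(t^*)$. For small $\varepsilon>0$, it also minimizes $c_\varepsilon^{\mathrm T}p$, where $c_\varepsilon=c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{n_p})$. By linear programming duality, the function

$$\lambda\mapsto a^{\mathrm T}\lambda+\min_{p\in P}(c_\varepsilon+B^{\mathrm T}\lambda)^{\mathrm T}p$$

attains its maximum on $\lambda\ge0$, and $p^*$ attains the inner minimum at every maximizer.

This function is affine on each of the pointed polyhedra into which the equations $(c_\varepsilon+B^{\mathrm T}\lambda)_j=0$ divide the orthant. Some maximizer is therefore a vertex of one of them. At that vertex there is a pair $(I,J)$ such that $B_{IJ}$ is nonsingular, $\lambda$ vanishes outside $I$, and $(c_\varepsilon+B^{\mathrm T}\lambda)_J=0$. Solving for $\lambda_I$ gives

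$$(c_\varepsilon+B^{\mathrm T}\lambda)_j=c_\varepsilon^{\mathrm T}u^j,\qquad j\notin J.$$

For $\varepsilon$ small enough for all the finitely many $(I,J,j)$, this number has sign $s_j(t^*)$. Hence $p^*$ lies on the face associated with $(I,J,t^*)$.

On each listed face, the problem has at most $\kappa+q$ variables and is solved by Theorem 2.5. The best result is a minimizer. If all these problems are infeasible, $M$ is empty. ∎

**Lemma 3.7** *Let $\kappa\le1$ and $r=2$. The convex hull of $n$ cells with a common $\delta$ has a semidefinite representation of size at most $nc_1+2n_x$, where $c_1$ depends only on $n_p$, $n_g$ and $d$.*

*Proof* For each cell, let $E=\{(\hat\zeta(t,p),p):(t,p)\in M\}$, a compact set. The required hull is the hull of the sets $E$ plus $[-\delta,\delta]^{n_x}\times\{0\}$. The second summand costs $2n_x$ inequalities. Since $\hat\zeta$ is affine in $p$, only the vertices of the polytopes $Q(t)$ are needed in the first. For $\kappa=0$ these are boundedly many points.

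Let $\kappa=1$. Choose $n_p$ of the $2n_p+q$ inequalities defining $Q(t)$. Where their determinant is nonzero, making them active defines a rational function $p(t)$. The set of $t\in T$ where the determinant is nonzero and $p(t)\in Q(t)$ is a union of points and open intervals. Their number, and all degrees, are bounded in terms of $n_p$, $q$ and $d$.

On such an interval $(t_-,t_+)$, the rational curve $(\hat\zeta(t,p(t)),p(t))$ lies in $E$ and is bounded. Write it as $G(t)/D(t)$, where $D$ is the least common denominator of its reduced coordinates. Then $D$ has no zero on $[t_-,t_+]$, and we may take $D>0$ there. The closed arc lies in $E$.

The hull of the sets $E$ is thus the hull of these arcs and points. It equals

$$\Big\{\sum_j\int G_j\,\mathrm d\mu_j:\ \mu_j\ge0,\ \ \sum_j\int D_j\,\mathrm d\mu_j=1\Big\},$$

where $\mu_j$ is a measure on the interval of the $j$th arc, or a scalar weight for a point. The integrals are linear in boundedly many moments. Finally, $m_0,\dots,m_{2k+1}$ are the moments of a nonnegative measure on $[t_-,t_+]$ if and only if

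$$(t_+m_{i+j}-m_{i+j+1})_{i,j=0}^k\succeq0,\qquad(m_{i+j+1}-t_-m_{i+j})_{i,j=0}^k\succeq0$$

[15, Chapter III]. This gives the representation. ∎

### 3.4 *Relaxations of solutions of singular systems*

For $w(P)\le w_0$, let $K(P)$ be the convex hull of the cells of a set of centres for $P$. For a wider $P$, divide every edge into $\lceil w(P)/w_0\rceil$ equal parts and take the hull of the cells of all the pieces.

**Theorem 3.8** *Suppose Assumption 2.1 holds, and let $2\le r\le d$.*

(a) *The inclusions (2) hold for every $P\subset P^0$. In particular, (3) defines convex and concave relaxations of every solution branch.*

(b) *Suppose the system is $(N,\theta)$-separated and $d+1>r/\theta$. Then the number of cells is bounded independently of $P$, and it is at most $N$ when $w(P)$ is sufficiently small. Such a degree $d$ exists whenever each $p$ has finitely many solutions. If their multiplicities are at most $m$, then $d=rm$ suffices.*

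(c) *Fix $\kappa$, $r$ and $d$. Suppose either that $r=2$ and $n_g$ is fixed, or that $n_p$ is fixed. Let $n$ centres be given for an interval $P$ with $w(P)\le w_0$. Then $n$ solutions of nonsingular systems by contraction, and a number of operations polynomial in $\ell$ and $n$, suffice to construct the cells, to minimize a linear function over $K(P)$, and to obtain centres for the two halves of $P$.*

(d) *If $\kappa\le1$, $r=2$ and the hypothesis of* (b) *holds, then $K(P)$ has a semidefinite representation of size bounded independently of $P$.*

*Proof* (a) By Definition 3.2 and Lemma 3.4, the union of the cells contains $S(P)$ and lies in $S_{Cw(P)^r}(P)$. Take convex hulls.

(b) Since $\alpha<\theta$, there is $w_1\in(0,w_0]$ such that $C_0((L+1)w)^\theta\le w^\alpha/2$ for $w\le w_1$. For these widths, two of any $N+1$ centres would be within $\rho/2$ of each other, contrary to Definition 3.2.

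For $w_1<w\le w_0$, the centres are more than $w_1^\alpha/2$ apart in the bounded set $X$, so their number is bounded. Wider intervals have boundedly many pieces. The last two statements follow from Lemma 2.4.

(c) For each centre, the largest of $\binom{n_x}{\kappa}^2$ minors is selected. The contraction of Lemma 3.1 then gives $v(t^0,\bar p)$. Let $A$ be $\partial_vh^{(1)}$ at this solution.

The monomials omitted in Definition 3.3 span an ideal, and at most $(d+1)^\kappa(n_p+1)^{r-1}$ monomials remain. In power series arithmetic modulo this ideal, start from the constant $v(t^0,\bar p)$ and iterate

$$v\leftarrow v-A^{-1}h^{(1)}(v,t,p).$$

Each step makes one more total degree correct. Thus $d$ steps, followed by an evaluation of $h^{(2)}$, $g$ and $f$, give $\hat F$ in polynomially many operations.

The minimum of $c^{\mathrm T}z+\sigma^{\mathrm T}p$ over a cell is

$$\min_{(t,p)\in M}\big(c^{\mathrm T}\hat\zeta(t,p)+\sigma^{\mathrm T}p\big)-\delta\|c\|_1,$$

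and the minimum over $K(P)$ is the least of these values. This problem and the feasibility problems of Lemma 3.5 are solved by Lemma 3.6 if $r=2$ and $n_g$ is fixed. They are solved by Theorem 2.5 if $n_p$ is fixed.

(d) Combine (b) with Lemma 3.7. ∎

*Remark 2* Part (c) supplies affine relaxations and subgradients. Given $\sigma\in\mathbb R^{n_p}$, let $(\check z,\check p)$ minimize $z_i-\sigma^{\mathrm T}p$ over $K(P)$, with value $b_i(\sigma)$. Then $b_i(\sigma)+\sigma^{\mathrm T}p$ underestimates $x_i^c$, and $\sigma$ is a subgradient of $x_i^c$ at $\check p$. By convex duality, $x_i^c(p)=\sup_\sigma\{b_i(\sigma)+\sigma^{\mathrm T}p\}$. In case (d), $x_i^c(p)$ is also the value of a single semidefinite program.

*Remark 3* Computing the constants of Remark 1 and the centres of the initial intervals can take exponential time. This is done once, and it replaces the search for enclosures of unique branches in [19]. The constants $C$, $w_0$ and $w_1$ depend on the system. Part (a) does not require knowledge of $N$ or $\theta$.

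For a unique solution, the residual estimate becomes an estimate on the relaxations themselves. Let $\operatorname{vex}_P$ and $\operatorname{cav}_P$ denote the convex and concave envelopes on $P$.

**Corollary 3.9** *Suppose Assumption 2.1 holds and $S(P^0)$ is the graph of a function $x:P^0\to X$. Then the system is $(1,\theta)$-separated for some $\theta$, and on every $P$,*

$$0\le\operatorname{vex}_Px_i-x_i^c\le C_0C^\theta w(P)^{r\theta},\qquad0\le x_i^C-\operatorname{cav}_Px_i\le C_0C^\theta w(P)^{r\theta}.$$

*Thus suitable $r$ and $d$ give any prescribed order of convergence to the envelopes, with a single cell on all sufficiently small intervals. If $\partial_zh$ is nonsingular at the solutions, one may take $\theta=1$.*

*Proof* Lemma 2.4 gives $\theta$, including the last assertion. Applying Definition 2.3 to $z$ and $x(p)$ gives $\|z-x(p)\|\le C_0\nu(z,p)^\theta$.

By (2), a point $(z,p)\in K(P)$ is a convex combination $\sum_j\lambda_j(z^j,p^j)$ of points with violation at most $\eta=Cw(P)^r$. Hence

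$$z_i\ge\sum_j\lambda_jx_i(p^j)-C_0\eta^\theta\ge\operatorname{vex}_Px_i(p)-C_0\eta^\theta.$$

Also $x_i^c\le\operatorname{vex}_Px_i$, because $x_i^c$ is a convex underestimator of $x_i$. The concave case is symmetric, and the number of cells follows from Theorem 3.8(b). ∎

### 3.5 *Limits of semidefinite relaxations*

Theorem 3.8(d) is restricted to order two and corank at most one. These restrictions apply to every method that uses semidefinite representations of bounded size. The proof rests on the following analogue of the lower semicontinuity of positive semidefinite rank [7].

**Lemma 3.10** *Let bounded convex sets $K_j$ have semidefinite representations of size at most $s$, and let them converge in Hausdorff distance to a compact convex set $K$. Then $K$ has a semidefinite representation.*

*Proof* We may assume that $K$, and hence each $K_j$ for large $j$, has more than one point. Fix $j$. Among representations $\pi(G)$, with $G=\{\xi:A(\xi)\succeq0\}$, of sets having the same closure as $K_j$, choose one of least size. Subject to this, choose one with the fewest variables.

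The set $G$ has an interior point $\xi^0$, since otherwise one could restrict to its affine hull. If $A(\xi^0)u=0$, the affine function $u^{\mathrm T}A(\xi)u$ is nonnegative on $G$ and zero at an interior point, so it vanishes identically. Then $A(\xi)u=0$ on $G$, and hence everywhere. Minimality forces $u=0$, so $A(\xi^0)\succ0$.

Next, $G$ is bounded. Otherwise it has a recession direction $\xi'\ne0$. The linear part of $A$ maps $\xi'$ to a matrix $D\succeq0$, and $\pi$ is constant along $\xi'$ because $\pi(G)$ is bounded. If $D=0$, a variable can be removed. If $D\succ0$, the whole range of $\pi$ lies in $\pi(G)$, so $\pi$ is constant. Both are impossible.

In the remaining case, let the columns of $W$ be a basis of $\ker D$. If $W^{\mathrm T}A(\xi)W\succ0$, then $A(\xi+\lambda\xi')\succ0$ for large $\lambda$, so $\pi(\xi)\in\pi(G)$. Such $\xi$ are dense in $\{\xi:W^{\mathrm T}A(\xi)W\succeq0\}$, and this set contains $G$. This gives a smaller representation with the same closure, a contradiction.

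Consequently $\log\det A$ attains its maximum in the interior of $G$. After a congruence and an affine change of variables, the maximizer is $0$ and

$$A(\xi)=I+\sum_i\xi_iA_i,$$

with the $A_i$ orthonormal in the Frobenius inner product. Stationarity gives $\operatorname{tr}A_i=0$. Thus $G$ contains the Euclidean unit ball, and on $G$ we have $\|\xi\|_2\le\|A(\xi)\|_F\le\operatorname{tr}A(\xi)\le s$.

Now let $j$ vary, and denote the normalized data by $A^{(j)},\pi_j,G_j$. The number of variables is at most $s^2$, and the maps $\pi_j$ are uniformly bounded on the unit ball. Along a subsequence the dimensions are constant, $A^{(j)}\to A^\infty$ and $\pi_j\to\pi_\infty$. Put $G_\infty=\{\xi:A^\infty(\xi)\succeq0\}$.

Limits of points of $G_j$ lie in $G_\infty$. Conversely, if $\xi\in G_\infty$ and $0<\lambda<1$, then $A^\infty(\lambda\xi)\succeq(1-\lambda)I$, so $\lambda\xi\in G_j$ for large $j$. Since the $G_j$ are uniformly bounded, $K=\pi_\infty(G_\infty)$. ∎

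**Theorem 3.11** *In each of the following cases there is a polynomial system satisfying Assumption 2.1, with $n_g=0$ and at most two solutions for each $p$, for which no family of order $\tau$ has semidefinite representations of bounded size:*

(a) *$\kappa=0$ and $\tau>2$;*

(b) *$\kappa=2$ and $\tau>1$;*

(c) *$\kappa=3$ and any given $\tau>0$.*

*Proof* Take $P^0=[-1,1]^{n_p}$ and $X=[-2,2]^{n_x}$. Suppose such a family $K(P)$ exists, and write $\eta=Cw(P)^\tau$, with $C$ as in Definition 2.2.

(a) Use the equations $z_{ij}=p_ip_j$ for $1\le i\le j\le5$, and $P=[0,w]^5$. Since $\eta=o(w^2)$, the projections of $K(P)$ onto $z$, divided by $w^2$, converge to $\operatorname{conv}\{uu^{\mathrm T}:u\in[0,1]^5\}$ as $w\to0$. This set is representable by Lemma 3.10. The dual of its conic hull is the copositive cone, contradicting Theorem 2.6(b).

For (b) let $B=[-1,1]^2$, and for (c) let $B$ be the Euclidean unit sphere in $\mathbb R^3$. Let $V(t)=(t^\gamma)_{1\le|\gamma|\le k}$ be the vector of monomials. Every polynomial map is an affine function of $V$ for large $k$. By Theorem 2.6(a), we can therefore fix $k\ge2$ such that $\operatorname{conv}V(B)$ is not representable.

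The states are $t$ and variables $z_\gamma$ with the equations $z_\gamma=t^\gamma$, for $2\le|\gamma|\le k$. Further equations are added below, one for each component of $t$, so the corank is at most $\dim t$. For $a>0$, let $\Pi_a$ be the linear map

$$(t,(z_\gamma),p)\mapsto\big(t/a,\ (z_\gamma/a^{|\gamma|})\big).$$

(b) Take an odd $m>k$, add $t_1^m=p_1$ and $t_2^m=p_2$, and let $P=[-a^m,a^m]^2$. As $a\to0$, we have $\eta=o(a^m)$. So on $S_\eta(P)$, the point $t/a$ is within $o(1)$ of $B$.

(c) We may assume $\tau\le1$. Take an odd $m>k/\tau$, add

$$t_1^m=p_1,\qquad t_2^m=p_2,\qquad t_1^2+t_2^2+t_3^2=p_3,$$

and let $P=[-a^m,a^m]^2\times[a^2,a^2+2a^m]$. Then $\eta=o(a^k)$, and $\|t\|_2^2=a^2(1+o(1))$ on $S_\eta(P)$. Again $t/a$ is within $o(1)$ of $B$.

In both cases $\eta=o(a^k)$, so $\Pi_aS_\eta(P)$ lies within $o(1)$ of $V(B)$. Also $\Pi_aS(P)\supset V(B)$. Hence $\Pi_aK(P)\to\operatorname{conv}V(B)$, contradicting Lemma 3.10. ∎

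## 4. Global optimization of implicit functions

### 4.1 *Lower-bounding problem*

For an interval $P$ of width $w\le w_0$, define

$$f^{\mathrm{LBD}}(P)=\min_{\text{cells}}\ \min_{(t,p)\in M}\hat f(t,p)-\delta,$$

with value $+\infty$ if there is no nonempty cell. This problem is solved as in Theorem 3.8(c), at the same cost. If the value is finite, a minimizer gives the point $y(P)=(\hat\zeta(t,p),p)\in X\times P$. Lemma 3.4 and the Lipschitz bound on $f$ give

$$
f^{\mathrm{LBD}}(P)\le\min_{S(P)}f,\qquad\nu(y(P))\le Cw^r,\qquad f(y(P))\le f^{\mathrm{LBD}}(P)+Cw^r. \tag{6}
$$

### 4.2 *Global optimization algorithm*

**Algorithm 1**

1. *Initialization.* Choose $\epsilon>0$. Partition $P^0$ into congruent intervals of width at most $w_0$. Compute their centres and lower bounds. Let $\Sigma$ contain those with finite bound.
2. *Node selection.* If $\Sigma=\emptyset$, report infeasibility. Otherwise remove from $\Sigma$ a node $P$ with the least bound.
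3. *Termination.* If $\nu(y(P))\le\epsilon$ and $f(y(P))\le f^{\mathrm{LBD}}(P)+\epsilon$, return $y(P)$.
4. *Branching.* Bisect the first longest edge of $P$. Obtain centres for both halves by Lemma 3.5, and compute their bounds. Add those with finite bound to $\Sigma$ and go to 2.

### 4.3 *Finite convergence*

Let $f^*$ be the optimal value of (1), with $f^*=+\infty$ if (1) is infeasible. The implied constants below depend on the problem and on $r$ and $d$.

**Theorem 4.1** *Under Assumption 2.1, Algorithm 1 terminates after $O(\epsilon^{-n_p/r})$ nodes as $\epsilon\to0$. It either reports infeasibility correctly or returns $y\in X\times P^0$ with $\nu(y)\le\epsilon$ and $f(y)\le f^*+\epsilon$.*

*The number of nodes is $O(\log(1/\epsilon))$ if (1) is feasible and has finitely many global minimizers, each satisfying the Karush–Kuhn–Tucker and second-order sufficient conditions. The matrix $\partial_zh$ may be singular at these minimizers.*

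*Proof* The parameters of every feasible point remain in some node of $\Sigma$. So the selected node satisfies $f^{\mathrm{LBD}}(P)\le f^*$, which proves correctness.

Under bisection of a longest edge, the ratio of the longest to the shortest edge stays bounded. Nodes of depth $k$ therefore have a width $w_k$ comparable to $2^{-k/n_p}$, and there are $O(2^k)$ of them. By (6), a node is bisected only if $Cw_k^r>\epsilon$. Summing over these depths gives the first bound.

For the second, let $P^*$ be the finite set of optimal parameters. We use the standard exact-penalty estimate

$$
f(y)+\Lambda\nu(y)\ge f^*+\Lambda^{-1}\operatorname{dist}(p,P^*)^2\quad\text{on }X\times P^0, \tag{7}
$$

valid for some $\Lambda>0$. To verify it, suppose that it fails at $y^j$ for $\Lambda=j$. A subsequence converges to a global minimizer $y^*$, with $s_j=\|y^j-y^*\|>0$. The Lagrangian $\mathcal L$ at $y^*$, including the bounds on $p$, satisfies $\mathcal L\le f+\Lambda_0\nu$ on $X\times P^0$ for some $\Lambda_0$. Hence

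$$\mathcal L(y^j)-f^*+(j-\Lambda_0)\nu(y^j)<s_j^2/j.$$

Stationarity gives $\mathcal L(y^j)-f^*=O(s_j^2)$, so $\nu(y^j)=o(s_j^2)$. Also $f(y^j)-f^*<s_j^2/j$. A limit $u$ of $(y^j-y^*)/s_j$ is therefore a nonzero critical direction with $u^{\mathrm T}\nabla^2\mathcal L(y^*)u\le0$. This contradicts the second-order condition and proves (7).

For a selected node of depth $k$, (6) and (7) show that the parameter $p$ of $y(P)$ satisfies

$$\operatorname{dist}(p,P^*)^2\le\Lambda(1+\Lambda)Cw_k^r=O(w_k^2).$$

The node thus lies within $O(w_k)$ of $P^*$. Comparing volumes, as in analyses of the cluster problem [13,20], shows that $O(1)$ nodes are selected at each depth. There are $O(\log(1/\epsilon))$ depths. ∎

*Remark 4* Theorem 4.9 of [19] returns an exactly feasible point, under the hypothesis that a local solver eventually finds such points. Theorem 4.1 has no such hypothesis and returns an $\epsilon$-feasible point. In the setting of Corollary 3.9, replacing its state by $x(p)$ gives an exactly feasible point with value at most $f^*+\epsilon+LC_0\epsilon^\theta$.

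## 5. Illustrative examples

*Example 5.1* Let $h(z,p)=z^3-p_1+p_2$, with $X=[-2,2]$, $P^0=[0,1]^2$ and $P=[0,w]^2$. The solution $x(p)=(p_1-p_2)^{1/3}$ is unique, and its range on $P$ is $[-a,a]$, where $a=w^{1/3}$. Since $0$ is a vertex of $P$, $\operatorname{vex}_Px(0)=0$. Theorem 3.25 of [19] does not apply, because $\partial_zh$ vanishes at $z=0$.

The convex relaxation of [5] is

$$\min\{z\in X':h^c(z,p)\le0\le h^C(z,p)\},$$

where $X'\supset[-a,a]$ is an interval and $h^c,h^C$ are relaxations of $h$ on $X'\times P$. Observe that

$$\tfrac89\big(-\tfrac a2\big)+\tfrac19a=-\tfrac a3,\qquad\tfrac89h\big(-\tfrac a2,0\big)+\tfrac19h(a,0)=0.$$

So $z=-a/3$ is feasible at $p=0$ for every choice of $X'$, $h^c$ and $h^C$. The relaxation misses the envelope by at least $w^{1/3}/3$. Points of $\operatorname{conv}S_\eta(P)$ over the vertex $0$ satisfy $|z|\le\eta^{1/3}$, so the relaxed set lies in that hull only if $\eta\ge w/27$. Its order is therefore at most one.

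Here $\kappa=1$, and the system is $(1,1/3)$-separated because $|z-z'|^3\le4|z^3-z'^3|$. With $r=2$ and $d=6$, Theorem 3.8 gives a semidefinite relaxation of order two, with one cell for small $w$. Its distance from the envelopes is $O(w^{2/3})$. With $r=6$ and $d=18$, Corollary 3.9 gives $O(w^2)$.

*Example 5.2* Let $h(z,p)=-z^3+pz$ on $[-10,10]\times[0,20]$, as in [19, Example A.1]. The three branches $0$ and $\pm\sqrt p$ meet at $p=0$, where the enclosure procedure of [19] stops without a conclusion. Assumption 2.1 holds with $\kappa=1$, and all multiplicities are at most three. With $r=2$ and $d=6$, Theorem 3.8 gives second-order semidefinite relaxations of bounded size on all subintervals, including those that contain $0$. Algorithm 1 handles the three branches in one search.

## 6. Conclusion

For analytic systems with finitely many solutions at each parameter value, relaxations of any prescribed order in the residual can be built from a bounded number of cells, without uniqueness or nonsingularity. When the solution is unique, they approach the convex and concave envelopes with any prescribed order. Semidefinite programs of bounded size can guarantee second order for this class exactly when the corank is at most one, and they cannot guarantee more.

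The results are theoretical. The construction is more involved than a McCormick evaluation, its preprocessing can be exponential, and it has not been tested numerically. At corank two, bounded semidefinite relaxations cannot guarantee an order above one. Whether they can always attain order one is left open.
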